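# Sup-norm input-to-state stability of uniform drilling systems with distributed friction and nearly reciprocal drag

Claude

*Autonomous unpublished manuscript*

## Abstract

Romano and Aamo recently derived a small-gain stability theorem for a semilinear ODE–PDE model of heave-induced motion in offshore wells. This paper shows that its hypothesis is incompatible with the boundary conditions of the model, and proves stability by a different method. The cross-sections are assumed constant, the wave speeds in mud and steel distinct, and the drag laws strongly monotone, with a common growth exponent between one and two.

When two coefficients describing the annular drag are sufficiently close, the friction law is regularised, and the normal load is independent of the state, the full state is globally input-to-state stable in the sup norm. This covers turbulent drag, arbitrarily large data, and the open, closed, and unregularised bit configurations. For state-dependent loads, regional stability is obtained, together with global existence if the friction coefficient is bounded. For laminar drag in the open and closed configurations, explicit stability conditions are derived that do not involve friction and are met by the published parameter set. The main tool is a bilinear estimate of the power exchanged at the bit in terms of the interior dissipation.

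## Keywords

Drilling systems; input-to-state stability; turbulent drag; distributed friction; semilinear hyperbolic systems

## 1 Introduction

The heave of a floating rig sends stress waves down the drillstring and pressure waves through the mud. Distributed models of this process were developed in [2, 3]. Since formation and pipe are damaged by peak loads, the relevant stability property is *input-to-state stability* (ISS) in the spatial sup norm.

Romano and Aamo [1] coupled such a model with the *friction with bristle dynamics* (FrBD) law of [4]. They proved local well-posedness, and global well-posedness for PDE sources of linear growth. Their main result [1, Theorem 3.3] is a sup-norm estimate under a small-gain condition. For superlinear sources it is restricted to a bounded set of data, and it contains non-decaying terms due to gravity and to the initial friction state. Moreover, as shown below, its hypothesis cannot be met, because the bottom of the well reflects waves without loss.

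Sup-norm ISS of hyperbolic systems has been obtained by small-gain arguments [5] and, for small data, by Lyapunov functionals [6]. The global results of [7] concern the $L^2$ norm and Lipschitz sources. Superlinear pipe friction is treated in [8], for $H^1$ initial states and constant boundary data. For linear time-varying networks, $L^2$ and $L^\infty$ exponential stability are equivalent [9, 10], whilst energy decay for partially damped wave systems is studied in [11, 12]. None of these results covers the present combination of features. The drag is superlinear, acts only on relative velocities, and may even increase the mechanical energy, and the inputs are merely continuous.

For constant cross-sections, distinct wave speeds, and the drag laws of Assumption 2.1, this paper makes three contributions. Below, $\Delta$ denotes the difference between the mud-clinging factor and the share of the annular drag carried by the string.

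1. For small $|\Delta|$, solutions are global for drag of up to quadratic growth, provided that the normal load is state-independent or the friction coefficient is bounded.
2. For small $|\Delta|$, regularised friction, and a state-independent load, the whole state satisfies a global sup-norm ISS estimate without offset. The threshold on $|\Delta|$ is not computed, but is independent of the size of the data.
3. For laminar drag and an open or closed pipe, explicit inequalities yield a global estimate of the type sought in [1] when the load is state-independent and the friction coefficient bounded. For regularised friction, they also yield local ISS in curved wells. They hold for the parameters simulated in [1].

Section 2 recalls the model, Sect. 3 states the results, Sect. 4 checks the explicit conditions, and Sect. 5 concludes. The proofs are collected in Appendix A.

### Notation

The symbol $|\cdot|$ denotes the Euclidean norm, $\|\cdot\|$ the maximum over all components and over $z\in[0,1]$, and $\|\cdot\|_p$ an $L^p$ norm. Unless stated otherwise, $A\lesssim B$ and $A=O(B)$ involve constants independent of the solution and the data. The positive constants $C$ and $\delta$ may change between lines. As in [1], solutions are continuous functions satisfying the equations integrated along characteristics. Initial states are continuous and compatible with the boundary conditions, and inputs are continuous and bounded.

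## 2 Model

The model is that of [1, Sect. 2] with constant cross-sections, written in deviations from the static equilibrium $(p_k^\star,\sigma^\star)$ of [1, Appendix B.1].

### 2.1 Coupled drillstring and fluid dynamics

The indices $p,a,b,s$ refer to the pipe fluid, annulus, bottom hole, and string. Their areas are $A_k$ and their lengths $L_k$, with $L_p=L_a=L_s$ and $A_i=A_p+A_s$. Let $v_k$ be the velocities. For the fluids and the string, respectively, define
$$e_k=-\frac{L_k(p_k-p_k^\star)}{\beta},\qquad M_k=\rho A_kL_k,\qquad c_k^2=\frac{\beta}{\rho L_k^2},$$
$$e_s=\frac{L_s(\sigma-\sigma^\star)}{E},\qquad M_s=\rho_sA_sL_s,\qquad c_s^2=\frac{E}{\rho_sL_s^2}.$$
The governing PDEs on $z\in(0,1)$ become
$$\partial_te_k=\partial_zv_k,\qquad \partial_tv_k=c_k^2\partial_ze_k+G_k,\tag{1}$$
with
$$G_k=-D_k(r_k)\quad(k=p,a,b),\qquad G_s=\frac{M_pD_p(r_p)+\chi M_aD_a(r_a)}{M_s}+(N_0+\ell\cdot e)f+d_1 .\tag{2}$$
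Here $D_k$ is the drag per unit mass, and $r=(r_p,r_a,r_b)$ collects the relative velocities
$$r_p=v_p-v_s,\qquad r_a=v_a-\kappa v_s,\qquad r_b=v_b .\tag{3}$$

The normal load per unit mass is $N_0(z)+\ell(z)\cdot e$, with $e=(e_p,e_a,e_s)$. The vector $\ell$ is proportional to the curvature of the well. Thus $\ell=0$ for a straight well of any inclination, or when the load is frozen at equilibrium. The disturbances $d_1$, and $d_2$ below, vanish in [1].

In terms of the annulus diameters $d_i<d_o$, the coefficients used in [1] are
$$\kappa=\frac1{2\ln(d_o/d_i)}-\frac{d_i^2}{d_o^2-d_i^2},\qquad \chi=\frac{d_i}{d_o+d_i}.\tag{4}$$
Arbitrary $\kappa,\chi\in(0,1)$ are allowed here, and $\Delta\triangleq\kappa-\chi$. The drag is called *reciprocal* if $\Delta=0$. Otherwise, its power $-M_aD_a(r_a)(r_a+\Delta v_s)$ has no definite sign.

### 2.2 Friction dynamics

After rescaling each Kelvin–Voigt state as $X_i=\pm\bar c_ix_i/\tau_i$, the friction state $X=(f,X_1,\dots,X_n)$ obeys
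$$\partial_tf=-\bar k_0\Big(g(v_s,z)f+v_s+d_2+\sum_i\frac{f-X_i}{\bar c_i}\Big),\qquad \tau_i\partial_tX_i=f-X_i .\tag{5}$$
The storage function $S=\frac12\big(f^2/\bar k_0+\sum_i\tau_iX_i^2/\bar c_i\big)$ of [4] satisfies
$$\partial_tS=-f(v_s+d_2)-gf^2-\sum_i(f-X_i)^2/\bar c_i .\tag{6}$$
Two conditions on $g$ will be used:

- **(F1)** $g\ge g_0$ for some $g_0>0$.
- **(F2)** $|v|\le\bar\mu\, g(v,z)$ for some $\bar\mu>0$.

For the law $g=\sqrt{v^2+\varepsilon}/\mu(v,z)$, (F1) holds if $\varepsilon>0$ and $\mu$ grows at most linearly. Condition (F2) holds for every $\varepsilon\ge0$ if $\mu\le\bar\mu$.

Under (F2) with $d_2=0$, the vector field (5) does not point out of any cube $[-R,R]^{n+1}$ with $R\ge\bar\mu$. Hence
$$\|X(t)\|\le\max\{\|X(0)\|,\bar\mu\}.\tag{7}$$

### 2.3 Boundary conditions

Set $T_k=M_kc_k^2e_k$ and $U=(p_{\rm ext}-p_{\rm atm},\,v_{\rm rig},\,k_{\rm bit}F_{\rm bit})$. The *boundary conditions* (BCs) are
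$$\begin{gathered}T_p(0)=-A_pU_1,\qquad T_a(0)=-A_aU_1,\qquad v_s(0)=U_2,\\ \frac{T_b(0)}{A_b}=\frac{T_a(1)}{A_a},\qquad T_s(1)+T_p(1)=A_i\frac{T_a(1)}{A_a}+U_3,\end{gathered}\tag{8}$$
$$v_b(1)=0,\qquad A_bv_b(0)=A_av_a(1)+A_pv_p(1)+A_sv_s(1).\tag{9}$$
A last BC relates the flow $\Phi=A_pr_p(1)$ to the pressure drop $\Pi=T_a(1)/A_a-T_p(1)/A_p$:
$$\Pi=0\ \ \text{(open)},\qquad \Phi=0\ \ \text{(closed)},\qquad \Phi=C_{\rm bit}\sqrt{\max\{\Pi,0\}}\ \ \text{(bit)}.$$
If $U=0$ and $\xi=(\xi_k)$ satisfies (9) and $\xi_s(0)=0$, substitution gives
$$\sum_k[T_k\xi_k]_{z=0}^{z=1}=-\Pi A_p\big(\xi_p(1)-\xi_s(1)\big).\tag{10}$$

The following is assumed in all the well-posedness and stability results.

**Assumption 2.1.**

1. The cross-sections are constant, and $c_s\ne c_p$.
2. Each $D_k$ is locally Lipschitz, and for some $m\in[1,2]$ and $k_1,k_2>0$,
$$D_k'\ge k_1\ \text{ a.e.},\qquad k_1|y|^m\le|D_k(y)|\le k_2(|y|+|y|^m).$$
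3. The functions $\bar k_0,\bar c_i,\tau_i>0$, $N_0\ge0$, $\ell$, and $g\ge0$ are continuous, and $g$ is locally Lipschitz in $v$, uniformly in $z$.

The exponents $m=1$, $7/4$, and $2$ correspond to laminar, Blasius, and fully rough behaviour at high speed.

## 3 System in Riemann variables and theoretical analysis

### 3.1 ODE–PDE system in Riemann variables

The variables $w_k^\pm=v_k\mp c_ke_k$ satisfy $(\partial_t\pm c_k\partial_z)w_k^\pm=G_k$. They are also enumerated as $w_1,\dots,w_8$, with signed speeds $\lambda_j$. Define
$$Z=(X,w),\qquad Z_0=Z(\cdot,0),\qquad u=\sup|U|+\sup|(d_1,d_2)|.$$
Let $w_{\rm in}=(w^+(0),w^-(1))$ and $w_{\rm out}=(w^+(1),w^-(0))$. Let $|\cdot|_*$ be the Euclidean norm in which the squared components have weights $M_kc_k/4$.

**Lemma 3.1 (Boundary map).** *In all three configurations, the BCs are equivalent to $w_{\rm in}=H(w_{\rm out},U)$, where $H$ is globally Lipschitz and $|H(y,0)|_*\le|y|_*$.*

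*Proof.* See Appendix A.1. ∎

In particular, the square root in the bit law needs no regularisation.

### 3.2 Theoretical analysis

#### 3.2.1 Well-posedness

For locally Lipschitz sources and a globally Lipschitz boundary map, contraction along characteristics gives a unique maximal solution. Its sup norm diverges if its existence time $t_{\max}$ is finite [1, Theorem 3.1]. The additive terms $d_1,d_2$ do not affect that argument. The next result removes the linear growth condition of [1, Theorem 3.2].

**Theorem 3.1 (Global existence and uniqueness).** *Let Assumption 2.1 hold, in any of the three configurations. Suppose either that $\ell=0$, or that (F2) holds and $d_2=0$. There exists $\Delta_1>0$, independent of $\chi$, of the data, and of the friction model, such that $t_{\max}=\infty$ for all data whenever $|\Delta|\le\Delta_1$. If $m=1$, no condition on $\Delta$ is needed.*

*Proof.* See Appendix A.5. ∎

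#### 3.2.2 Stability analysis

The first observation explains why the small-gain hypothesis has to be abandoned.

**Proposition 3.1.** *For the BCs of [1], the hypotheses of [1, Theorem 3.3] are not satisfied by any geometry, parameter set, or configuration.*

*Proof.* See Appendix A.1. ∎

The main result of the paper is the following.

**Theorem 3.2 (Global ISS of the full state).** *Let Assumption 2.1 and (F1) hold, with $\ell=0$, in any of the three configurations. Put $K=2m^2/(m+1)$. There exists $\Delta_2>0$, independent of $\chi$ and of the data, with the following property. If $|\Delta|\le\Delta_2$, there are $C,\delta>0$ such that every solution is global and satisfies*
$$\|Z(t)\|\le C\big(\|Z_0\|+\|Z_0\|^K\big)\exp\Big(-\frac{\delta t}{1+\|Z_0\|^{1-1/m}}\Big)+C\big(u+u^{mK}\big),\qquad t\ge0.\tag{11}$$
*For $m=1$, this reduces to $\|Z(t)\|\le Ce^{-\delta t}\|Z_0\|+Cu$.*

*Proof.* See Appendix A.6. ∎

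By causality, the suprema defining $u$ may be restricted to $[0,t]$. Unregularised friction and curved wells are covered next.

**Corollary 3.1.** *Let Assumption 2.1 hold and $d_1=d_2=0$, in any of the three configurations.*

*(a) Suppose that (F2) holds and $\ell=0$. If $|\Delta|$ is below a threshold independent of the data and of the friction model, then (11) holds with $Z$ replaced by $w$, and $u$ by*
$$\tilde u=u+\|N_0\|\max\{\|X(0)\|,\bar\mu\}.$$

*(b) Suppose that (F1) holds and $|\Delta|\le\Delta_2$. For every $R>0$, if $\|\ell\|$ is small enough, all solutions with $\|Z_0\|+u\le R$ are global and satisfy*
$$\|Z(t)\|\le C_R\big(e^{-\delta_Rt}\|Z_0\|+u\big).\tag{12}$$
*For arbitrary $\ell$, the same holds for some $R>0$.*

*Proof.* See Appendix A.6. ∎

For laminar drag, $M_kD_k(y)=K_ky$, the threshold can be replaced by explicit inequalities. Put $s_k=M_kc_k^2$ and $\alpha=A_a/A_b$. For $\gamma,\omega>0$, define
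$$\Gamma_1=s_s-\tfrac14\gamma^2(s_a+\alpha^2s_b),\qquad \Gamma_2=\kappa(\gamma-\kappa)M_a-M_s-M_p,$$
$$\bar M=M_s+M_p+(\gamma-\kappa)^2M_a+\gamma^2\alpha^2M_b,$$
and
$$\begin{aligned}
K_p'&=K_p-\omega M_p, & B_p&=2\omega M_p,\\
K_a'&=K_a-\omega M_a-\frac{2\omega(\gamma-\Delta)^2K_a^2}{\pi^2\Gamma_1}, & B_a&=\Delta K_a+\omega(\gamma-2\kappa)M_a,\\
K_b'&=K_b-\omega M_b-\frac{2\omega\gamma^2\alpha^2K_b^2}{\pi^2\Gamma_1}, & B_b&=\omega\gamma\alpha M_b.
\end{aligned}$$

**Theorem 3.3 (Explicit criterion).** *Let Assumption 2.1 hold with laminar drag, in the open or closed configuration, and let $d_1=d_2=0$. Suppose that, for some $\gamma,\omega>0$ and for $k=p,a,b$,*
$$\Gamma_1>0,\quad K_k'>0,\quad 4\omega M_k\le K_k,\quad 2\omega^2\bar M\le s_s,\quad \sum_{k}\frac{B_k^2}{K_k'}<4\omega\Gamma_2 .\tag{13}$$

*(a) If (F2) holds and $\ell=0$, then $\|w(t)\|\le Ce^{-\delta t}\|w(0)\|+C\tilde u$ for all data, with $C,\delta$ independent of the friction model.*

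*(b) If (F1) holds, then for arbitrary $\ell$ there is $R>0$ such that (12) holds whenever $\|Z_0\|+u\le R$.*

*Proof.* See Appendix A.7. ∎

**Remark 3.1 (The condition on $\Delta$).** In annular Poiseuille flow, the inner wall carries exactly the fraction $\kappa$ of the total drag. With this choice of $\chi$, the condition on $\Delta$ holds automatically. With the choice (4), $\kappa$ and $\chi$ both tend to $1/2$ as $d_o\downarrow d_i$. The proofs show that $\Delta_1$ and $\Delta_2$ stay bounded away from zero in this limit, if $k_1,k_2$ and the other parameters are kept fixed. Hence the theorems apply to the coefficients of [1], with turbulent drag, for all sufficiently narrow annuli in this sense.

**Remark 3.2 (Role of friction).** Friction does not enter (13). For $\varepsilon=0$, $\ell=0$, and $N_0\not\equiv0$, some offset is unavoidable. Indeed, every continuous profile $f$ gives an equilibrium with $X_i=f$, $c_s^2e_s'=-N_0f$, $e_s(1)=0$, and all other variables zero.

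## 4 Numerical example

Consider the parameters of [1, Table 1]. Equation (4) gives $\kappa=0.41434$ and $\Delta=0.04225$, and $\alpha=0.64883$. The laminar law of [1, Sect. 4.1.1] gives $K_k=k_{\rm fric}L_kA_k^2/d_{{\rm hyd},k}^2$. Take $\gamma=4.5$ and $\omega=0.02\ {\rm s}^{-1}$. All the values below are in SI units and divided by $L_s$.

| $k$ | $M_k$ | $s_k$ | $K_k$ | $K_k'$ | $B_k$ |
|---|---|---|---|---|---|
| $p$ | 11.404 | 3.041 | 8.539 | 8.31 | 0.456 |
| $a$ | 28.531 | 7.608 | 83.507 | 62.5 | 5.623 |
| $b$ | 26.383 | 19.543 | 19.754 | 18.7 | 1.541 |
| $s$ | 26.244 | 107.669 | – | – | – |

Moreover, $\Gamma_1=27.5$, $\Gamma_2=10.65$, and $2\omega^2\bar M=0.59$, whilst
$$\sum_kB_k^2/K_k'<0.66<0.85<4\omega\Gamma_2 .$$
Thus (13) holds. Theorem 3.3(a) gives a global estimate for the open and closed laminar systems of [1] with a straight trajectory or a frozen load. Theorem 3.3(b) gives local exponential ISS with the state-dependent load, once the two corners of the inclination profile are rounded off.

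## 5 Conclusions

For uniform wells with nearly reciprocal drag, regularised friction, and a state-independent load, the model of [1] was shown to be globally ISS in the sup norm, including in the turbulent regime. Three questions are left open: variable cross-sections, global stability with a state-dependent load, and the numerical value of the thresholds. In particular, the parameter set of Sect. 4 is certified here for laminar drag only.

## Appendix A Technical results

Throughout, $q=m+1$ and $q'=q/m$ are conjugate exponents. Double integrals extend over $(0,1)\times(t_0,t_1)$ unless indicated otherwise. Define
$$\mathcal E(t)=\int_0^1(|w|^2+N_0S)\,dz,\qquad \mathcal D_r=\iint(|r|^2+|r|^q),\qquad \mathcal D=\mathcal D_r+\iint N_0S .$$
The symbol $C_0$ denotes constants that are independent of $\chi$ and of the data, and remain bounded in the limit of Remark 3.1. The constants in Lemmas A.1–A.4 are of this type.

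### A.1 The boundary map

*Proof of Lemma 3.1.* For $U=0$, Eq. (10) with $\xi=v$ reads
$$|w_{\rm in}|_*^2-|w_{\rm out}|_*^2=-\Pi\Phi .\tag{14}$$
If $\Phi$ is prescribed, the BCs form eight linear equations for $w_{\rm in}$. By (14), the homogeneous system has only the zero solution. Hence $w_{\rm in}$ is a linear function of $(w_{\rm out},U,\Phi)$, and $\Pi=\Pi_0-a\Phi$ with $\Pi_0$ linear in $(w_{\rm out},U)$. Taking $w_{\rm out}=0$, $U=0$, and $\Phi=1$ in (14) shows that $a>0$.

The last BC gives $\Phi=\Pi_0/a$ for the open pipe and $\Phi=0$ for the closed pipe. For the bit, $\Phi$ is the nonnegative root of $\Phi^2/C_{\rm bit}^2+a\Phi=\max\{\Pi_0,0\}$. Each of these is Lipschitz in $\Pi_0$, and $\Pi\Phi\ge0$ in each case. ∎

*Proof of Proposition 3.1.* The notation is that of [1]. The strict inequality imposed on the data in [1, Theorem 3.3] forces $\overline w_3>0$. Moreover, [1, Assumption 3.1] requires
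$$|H_3|\le\psi_{30}|h_0|+\sum_j\psi_{3j}\sup_z|w_j|$$
for all inputs and all $w\in\overline{\mathcal B}_w$. Choose the zero input, so that $h_0=0$. Take $w_3^+\equiv\overline w_3$ and all other components zero. The closed bottom gives $H_3^-=-\overline w_3$, so $\psi_{33}\ge1$. Therefore $\theta_{33}\ge\eta_{31}K_{32}\psi_{33}\ge1$, and the nonnegative matrix $\Theta$ has spectral radius at least one. ∎

### A.2 Preliminary bounds

**Lemma A.1 (Traces).** *Let $(\partial_t+\lambda\partial_z)y=G$ on $[0,1]\times[t_0,t_1]$, with $y,G$ bounded and $\lambda\neq0$. Let $\mathcal L$ be a segment in this strip with fixed slope $dz/dt\ne\lambda$, possibly a lateral side. For $a\in[1,2]$,*
$$\int_{\mathcal L}|y|^adt\lesssim\|y(t_0)\|_a^a+\|y(t_1)\|_a^a+\iint\big(|y|^a+|y|^{a-1}|G|\big),$$
*uniformly in $t_0,t_1$. The first two terms may be omitted if $\mathcal L$ keeps a fixed distance from $t=t_0$ and $t=t_1$.*

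*Proof.* One has $|(\partial_t+\lambda\partial_z)|y|^a|\le a|y|^{a-1}|G|$. Integration against $z$ and $1-z$ bounds the two lateral traces. For any other segment, apply the divergence theorem to the part of the strip on one side of the line containing it. The last claim follows by multiplying $y$ by a cut-off in time. ∎

The next lemma recovers the whole PDE state from the relative velocities. As in the Shizuta–Kawashima theory [13], the reason is that no travelling wave can have $r=0$.

**Lemma A.2 (Observability).** *Let $w$ be a bounded solution of (1), with an arbitrary bounded source $G$, on a fixed rectangle $Q=(0,1)\times I$. Let $p\in\{2,q\}$.*

*(a) There is a polynomial solution $P$ of (1), of degree at most two, with zero source and zero relative velocities, such that*
$$\|w-P\|_p\lesssim\|r\|_p+\|G\|_{q'}.$$
*In particular, $\|w\|_p\lesssim\|r\|_p+\|G\|_{q'}+\|w\|_1$.*

*(b) If (8) holds, then $\|w\|_p\lesssim\|r\|_p+\|G\|_{q'}+u$.*

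*Proof.* (a) Dividing the annulus variables by $\kappa$ removes $\kappa$ from the statement. From (1) and (3),
$$(\partial_t^2-c_s^2\partial_z^2)v_s=\partial_tG_s,\qquad(\partial_t^2-c_p^2\partial_z^2)v_s=\partial_tG_p-(\partial_t^2-c_p^2\partial_z^2)r_p .$$
Since $c_s\ne c_p$, both $\partial_t^2v_s$ and $\partial_z^2v_s$ are linear combinations of $\nabla^2r$ and $\nabla G$, where $\nabla=(\partial_z,\partial_t)$. Every third derivative contains $\partial_t^2$ or $\partial_z^2$. By (3) and (1), all components of $\nabla^3w$ are therefore combinations of $\nabla^3r$ and $\nabla^2G$.

Nečas' inequality states that
$$\|y\|_{W^{i,p}}\lesssim\|y\|_{W^{i-1,p}}+\|\nabla y\|_{W^{i-1,p}}$$
on bounded Lipschitz domains, for every integer $i$ and $1<p<\infty$ [14]. Three applications give
$$\|w\|_p\lesssim\|r\|_p+\|G\|_{W^{-1,p}}+\|w\|_{W^{-1,p}}.$$
This holds on the closed subspace of $L^p(Q)$ defined by $\partial_te_k=\partial_zv_k$, with $G$ defined by (1). The last term is compact. By the standard compactness argument (Peetre's lemma), the first two terms bound the distance from $w$ to the kernel $\{r=0,\ G=0\}$. On this kernel, $\nabla^3w=0$. Finally, $L^{q'}\subset W^{-1,p}$, because $W^{1,3/2}\subset L^6$ in two dimensions.

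(b) An element of the kernel satisfying (8) with $U=0$ vanishes. Indeed, $v_s=v_p$ is affine in $z$, with $v_s(0,t)=0$ and $\partial_zv_p(0,t)=\partial_te_p(0,t)=0$. All velocities thus vanish, the $e_k$ are constant, and (8) makes them zero.

Consequently, the $L^1$ norm of the residual of the homogeneous conditions (8), over the middle half of $I$, is a norm on this finite-dimensional kernel. Written in terms of $e_k$ and $v_k$, these conditions do not involve $A_a$. By (a) and Lemma A.1 applied to $w-P$, the residual of $P$ is $O(\|r\|_p+\|G\|_{q'}+u)$. ∎

**Energy estimate.** Assume $|\Delta|\le\kappa/2$. Put $\vartheta_a=\chi/\kappa$ and $\vartheta_k=1$ for $k\neq a$, and consider
$$E_\vartheta=\frac12\sum_k\vartheta_kM_k\int_0^1(v_k^2+c_k^2e_k^2)\,dz+M_s\int_0^1N_0S\,dz .$$
With these weights, the drag contributes exactly $-\sum_{k\ne s}\vartheta_kM_k\int D_k(r_k)r_k\,dz$ to $\dot E_\vartheta$. The term $M_sN_0fv_s$ cancels by (6). The boundary terms are
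$$-\Pi\Phi+(\vartheta_a-1)T_a(1)v_a(1)+O\big(u|w(0,t)|+u|w(1,t)|\big).$$
Since $e_a(1)=(L_s/L_b)e_b(0)$, the cost of the weights is measured by
$$J=\int_{t_0}^{t_1}e_b(0,t)\,v_a(1,t)\,dt .$$
Integrating, dividing by $M_a$, and using Lemma A.1 with $a=1$ and Young's inequality gives
$$\mathcal E(t_1)+\mathcal D_r\le C(\mathcal E(t_0)+u^2)+C_0|\Delta||J|+C\iint\Big(u(|w|+|G|+N_0|f|)+|\ell||f||w|^2\Big).\tag{15}$$
Here $C_0$ is independent of the friction model. Under (F1), Eq. (6) allows $\mathcal D_r$ to be replaced by $\mathcal D$, with constants depending on that model.

Lemma A.1 also yields
$$|J|\lesssim\mathcal E(t_0)+\mathcal E(t_1)+\iint(|w|^2+|w||G|).\tag{16}$$
For $m>1$, this bound is too weak at large amplitudes, and a sharper one is derived next.

### A.3 A bilinear boundary estimate

Two classical results are used.

- There is a compactly supported $\psi\in C^4$, orthogonal to quadratic polynomials, whose normalised dilates and translates $\psi_I$, indexed by the dyadic intervals, form an orthonormal basis of $L^2(\mathbb R)$ [15].
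- The maximal operator over axis-parallel rectangles is bounded on $L^p(\mathbb R^2)$ for $p>1$ [16].

**Lemma A.3.** *Let $m>1$ and $\mathbb H=(0,\infty)\times\mathbb R$. Let $Y_k(x,t)$, $k=p,a,b,s$, be Lipschitz functions on $\overline{\mathbb H}$ with bounded support, such that $G_k=(\partial_t^2-c_k^2\partial_x^2)Y_k$ is bounded. Set $v_k=\partial_tY_k$ and $e_k=\partial_xY_k$, and define $r$ by (3). Then, for $j=p,a,b$,*
$$\Big|\int_{\mathbb R}e_b(0,t)\,r_j(0,t)\,dt\Big|\lesssim\iint_{\mathbb H}\big(|r|^q+|G|^{q'}\big).$$

*Proof.* Mollification in $t$ does not increase the right-hand side, so the $Y_k$ may be assumed smooth in $t$. Let $\mathfrak m$ be the measure with density $|r|^q+|G|^{q'}$. The case $\mathfrak m(\mathbb H)=0$ is trivial. The integral equals
$$\sum_Ia_I,\qquad a_I=\langle e_b(0,\cdot),\psi_I\rangle\langle r_j(0,\cdot),\psi_I\rangle .$$
The sum is split by a stopping-time argument of Calderón–Zygmund type. Fix $L\ge2$ such that $\psi_I$ is supported in the concentric dilate $LI$. Put
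$$Q_I=(0,|I|)\times2LI,\qquad s=\frac{3-m}{m-1}>0 .$$
Call $I$ *heavy* if $\mathfrak m(Q_I)>|I|^{-s}$, and *light* otherwise.

*Step 1: counting heavy intervals.* Their lengths are bounded below, and there are finitely many of each length. Run through them in order of increasing length, selecting $I$ whenever $Q_I$ misses all previously selected boxes. Every heavy box then meets a selected box $Q_{I'}$ with $|I'|\le|I|$. For a given $I'$, only $O(1)$ boxes of each such size do so. Summing a geometric series gives
$$\sum_{I\text{ heavy}}|I|^{-s}\lesssim\sum_{I'\text{ selected}}|I'|^{-s}\le\mathfrak m(\mathbb H).\tag{17}$$

*Step 2: light intervals.* All sufficiently long ancestors of any interval are heavy. Hence every light interval lies in a maximal light interval $I$, whose parent is heavy.

Let $h=|I|$ and $R_0=h^{-1/(m-1)}$, so that $\mathfrak m(Q_I)\le h^2R_0^q$ and $hR_0^m=R_0$. Rescale $Q_I$ to a fixed rectangle, which multiplies $G$ by $h$. In the new variables, $\|r\|_q+\|G\|_{q'}\le2R_0$. Lemma A.2(a) provides $P$ with $\|w-P\|_q\lesssim R_0$. Applying Lemma A.1 with $a=2$ and scaling back gives
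$$\int_{LI}|w-P|^2(0,t)\,dt\lesssim hR_0^2=h^{-s}.$$
The wavelets $\psi_{I'}$ with $I'\subset I$ are supported in $LI$ and annihilate $P(0,\cdot)$. Bessel's inequality therefore gives $\sum_{I'\subset I}|a_{I'}|\lesssim|I|^{-s}$. By (17), the light intervals contribute $O(\mathfrak m(\mathbb H))$.

*Step 3: a bound for a single coefficient.* Let $R(x,t)^m$ be the supremum of the means of $|r|^m+|G|$ over rectangles $(0,x')\times I'$, where $x'\ge x$ and $I'$ is any interval containing $t$. The maximal inequality in $L^{q'}$ gives
$$\iint_{\mathbb H}R^q\lesssim\mathfrak m(\mathbb H).\tag{18}$$
As functions of $x$, $R$ is positive and nonincreasing, and $xR^m$ is nondecreasing. Hence $\Theta(x,t)=x^2R(x,t)^{m-1}$ increases continuously from $0$ to $\infty$, and $\Theta/x^2$ is nonincreasing. The claim is that, for $h=|I|$, $t\in I$, and $0<x\le h$,
$$|a_I|\lesssim\frac{h^2}{x}R(x,t)^2\Big(1+\frac{\Theta(x,t)}h\Big)^2.\tag{19}$$

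Rescale as in Step 2, so that $\psi_I=\psi$. Put
$$b(x)=\int_{LI}(|r|+|G|)\,dt,\qquad\varphi_i(x)=\int r_j\psi^{(i)}dt,\qquad\pi_i(x)=\int v_s\psi^{(i)}dt .$$
For $j=p,a$, the equations $c_k^2\partial_x^2v_k=\partial_t^2v_k-\partial_tG_k$ give
$$\varphi_0''=\varsigma\pi_2+O(b),\qquad\varphi_2''=\varsigma\pi_4+O(b),\qquad\pi_2''=c_s^{-2}\pi_4+O(b).$$
Here $\varsigma=c_p^{-2}-c_s^{-2}$ for $j=p$, and $\kappa$ times this value for $j=a$. Thus $F=\varsigma\pi_2-c_s^{-2}\varphi_2$ satisfies
$$F''=O(b),\qquad F=\varphi_0''+O(b).$$
By the first relation, $F$ differs on $(0,1)$ from an affine function by $O(\int_0^1b)$. Test the second against two bump functions with different centres, and integrate by parts using $\varphi_0=O(b)$. This bounds the affine function by the same quantity. Therefore
$$|\varphi_0''(x)|\lesssim b(x)+\int_0^1b .$$
For $j=b$, this bound is immediate.

Next, let $\varphi(x)$ be the integral of $v_b(x,\cdot)$ against the compactly supported primitive of $\psi$. Then $\varphi''=O(b)$ and $\varphi'(0)=-\langle e_b(0,\cdot),\psi\rangle$.

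Apply the elementary inequality
$$|y(0)|+l|y'(0)|\lesssim\frac1l\int_0^l\big(|y|+l^2|y''|\big)$$
to $y=\varphi_0$ and $y=\varphi$, with $l=x/h$. In both cases, the mean of $|y|$ is $O(R)$ and that of $|y''|$ is $O(R+hR^m)$. The right-hand side is thus $O(R(1+\Theta/h))$. Scaling back multiplies the product of the two coefficients by $h$, which proves (19).

*Step 4: heavy intervals.* Fix $t\in I$. If $\Theta(h,t)\le h$, then $R(h,t)\le h^{-1/(m-1)}$, and (19) with $x=h$ gives $|a_I|\lesssim h^{-s}$. Otherwise, choose $x<h$ with $\Theta(x,t)=h$. Then
$$|a_I|\lesssim h\,xR(x,t)^q\lesssim h\int_{x/\sqrt2}^xR(x',t)^q\,dx',$$
and $h/2<\Theta\le h$ on $(x/\sqrt2,x]$. Averaging over $t\in I$ yields
$$|a_I|\lesssim|I|^{-s}+\iint_{\{t\in I,\ |I|/2<\Theta\le|I|\}}R^q .$$
These regions are disjoint for distinct dyadic intervals. Equations (17) and (18) complete the proof. ∎

**Lemma A.4.** *If $m>1$, every solution of the model satisfies, uniformly in $t_0<t_1$,*
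$$|J|\lesssim1+\mathcal E(t_0)+\mathcal E(t_1)+\iint\big(|r|^q+|G|^{q'}+|w|^{q'}\big).\tag{20}$$

*Proof.* One has $v_a=r_a+\kappa v_s$, and (9) gives
$$(\kappa A_a+A_i)v_s(1)=A_br_b(0)-A_ar_a(1)-A_pr_p(1).$$
Put $x=z$ in the bottom hole and $x=1-z$ elsewhere. It suffices to bound $\int e_br_j\,dt$ at $x=0$, for $j=p,a,b$.

*Localisation.* Fix $\phi\in C_c^\infty(0,1)$ with unit integral, and write $\bar y=\int\phi y\,dz$. Let $y_k$ be the $z$-primitive of $e_k$ with $\bar y_k=0$. Then
$$\partial_ty_k=v_k-\bar v_k,\qquad(\partial_t^2-c_k^2\partial_z^2)y_k=G_k-\bar G_k+c_k^2\int\phi'e_k\,dz .$$
Let $Y_k=\zeta(x)y_k$, where $\zeta$ is smooth, equals one near $0$, and vanishes for $x\ge1/2$. At each time, the source of $Y$ has $L^{q'}$ norm $O(\|G\|_{q'}+\|w\|_{q'})$, and its energy is $O(\mathcal E)$. Its relative velocities are $\zeta(r_j-\bar r_j)$, and $\partial_xY_b=e_b$ at $x=0$.

The correction $\int e_b(0,t)\bar r_j\,dt$ is bounded by the right-hand side of (20), by Young's inequality and Lemma A.1 with $a=q'$.

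*Extension in time.* Reflect the Cauchy data of each $Y_k$ at $t_1$ evenly in $x$. For $t>t_1$, solve on the real line
$$Y_{tt}-c_k^2Y_{xx}+\mathsf g(Y_t)=0,\qquad \mathsf g(y)=|y|^{m-1}y.$$
This problem has a global Lipschitz solution (compare [17]). Indeed, suppose that its Riemann variables $W^\pm$ initially lie in $[-B,B]$. For large $\lambda$, monotonicity gives
$$\big|\lambda W^\pm-\mathsf g\big(\tfrac12(W^++W^-)\big)\big|\le\lambda B\quad\text{on }[-B,B]^2.$$
Picard iteration with the integrating factor $e^{\lambda t}$ therefore preserves this square.

The solution is even, so $Y_x(0,t)=0$. By the energy identity, the integrals over $t>t_1$ of $|Y_t|^q=|\mathsf g(Y_t)|^{q'}$ are $O(\mathcal E(t_1))$.

Now multiply by a smooth cut-off $\theta((t-t_1)/T)$ that passes from one to zero on $[t_1,t_1+T]$. On this slab, Hölder's inequality gives
$$\|Y/T\|_q\le T^{-1/q'}\|Y(t_1)\|_q+\|Y_t\|_q ,$$
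which controls the additional velocity. The additional source has $L^q$ norm $O(1/T)$ and support of area $O(T^2)$. Its $L^{q'}$ norm is thus $O(T^{1-4/q})$, which tends to zero.

Extend to $t<t_0$ in the same way, with time reversed. Since $\partial_xY_b(0,t)=0$ outside $[t_0,t_1]$, applying Lemma A.3 and letting $T\to\infty$ proves (20). ∎

### A.4 Pointwise bounds

Let $\mathcal T(t)$ be the supremum of
$$\int_{\mathcal L}\Big(N_0f^2+\sum_{i:\ \lambda_i\ne\lambda_j}w_i^2\Big)dt'$$
over all $j$ and all segments $\mathcal L$ of $j$-characteristics ending at time $t$. The part of this integral lying in a strip $t_0\le t'\le t_1$ is bounded by a constant times
$$\mathcal E(t_0)+\mathcal E(t_1)+\iint\big(|w|^2+|w||G|+N_0S+u^2\big).\tag{21}$$
For the $w_i$, this is Lemma A.1. For $f$, it follows from (6), which gives
$$\sup_{t'}S(z,t')\le S(z,t_0)+\int_{t_0}^{t_1}|f|(|v_s|+u)\,dt'.$$

The next proof passes from Euclidean contraction to a sup-norm bound by counting sums of delays. This device comes from the linear theory of [9, 10].

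**Lemma A.5.** *If $\ell=0$, then*
$$\|w(t)\|\lesssim e^{-\delta t}\|w(0)\|+u+\sup_{t'\le t}e^{-\delta(t-t')}\big(\mathcal T(t')^{1/2}+\mathcal T(t')^{m/2}\big).\tag{22}$$
*For general $\ell$, $w$ is bounded on any bounded time interval on which $f$ and $\mathcal T$ are bounded.*

*Proof.* The drag part of the source of $w_j$ is strongly decreasing in $w_j$. Subtracting its value at $w_j=0$ gives
$$(\partial_t+\lambda_j\partial_z)w_j=-a_jw_j+h_j,\qquad a_j\ge a_0>0,$$
with $a_0$ independent of the solution. Since $c_s\ne c_p=c_a$,
$$|h_j|\lesssim u+N_0|f|+\sum_{i:\ \lambda_i\ne\lambda_j}(|w_i|+|w_i|^m).$$
As $m\le2$, the integral of $|h_j|$ along a characteristic is $O(u+\mathcal T^{1/2}+\mathcal T^{m/2})$.

Rescale the components so that $|\cdot|_*$ is the Euclidean norm. Put $x(t)=w_{\rm in}(t)$ and $\mathsf t_j=1/|\lambda_j|$. By Lemma 3.1, $x=\mathsf H(t)w_{\rm out}+O(u)$ for some matrix $\mathsf H(t)$ of norm at most one. Integration along characteristics yields
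$$x(t)=\mathsf H(t)\big(\varrho_j(t)x_j(t-\mathsf t_j)\big)_j+F(t),\qquad0\le\varrho_j\le\varrho=e^{-a_0\min\mathsf t_j}<1,$$
where
$$|F(t)|\lesssim u+\mathcal T(t)^{1/2}+\mathcal T(t)^{m/2}+\mathbf 1_{\{t\le\max\mathsf t_j\}}\|w(0)\|.$$
All quantities are set to zero at negative times.

Fix $t$ and a unit vector $y_0$. For $n\in\mathbb N_0^8$, put $t_n=t-\sum_jn_j\mathsf t_j$. Denoting the unit multi-indices by $\mathbf e_j$, define recursively
$$(y_{n+\mathbf e_j})_j=\varrho_j(t_n)\big(\mathsf H(t_n)^{\rm T}y_n\big)_j ,$$
with $(y_n)_j=0$ if $n\ne0$ and $n_j=0$. Iterating the equation for $x$ gives the finite sum
$$y_0\cdot x(t)=\sum_ny_n\cdot F(t_n).$$
Each component has a single predecessor, so $\sum|y_n|^2\le\varrho^{2l}$ on the level $\sum_jn_j=l$. This level has at most $(l+1)^7$ elements, whence $\sum|y_n|\le(l+1)^{7/2}\varrho^l$ on it. Choosing $\delta$ with $\varrho e^{\delta\max\mathsf t_j}<1$ proves (22) for $x$. One more integration along characteristics proves it for $w$.

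If $\ell\neq0$ and $f$ is bounded, the term $(\ell\cdot e)f$ preserves the form of the bound on $h_j$ and changes $a_j$ by a bounded amount. The argument then applies to $e^{-\lambda t}w$ for large $\lambda$. ∎

### A.5 Proof of Theorem 3.1

Suppose that $t_{\max}<\infty$. In this proof, $C$ may depend on the data and on $t_{\max}$. The product $\ell f$ is either zero or bounded by (7). Therefore
$$|G|^{q'}\le C_0|r|^q+C(1+|w|^2+N_0S).$$
For $m>1$, insert (20) into (15), and apply Young's inequality to $u|G|$. This gives
$$\mathcal E(t)+\mathcal D_r\le C+C\int_0^t\mathcal E+\big(\tfrac14+C_0|\Delta|\big)(\mathcal E(t)+\mathcal D_r).$$
The last term is absorbed if $|\Delta|\le\Delta_1=\min\{\kappa/2,1/(4C_0)\}$.

For $m=1$, use the weight $\vartheta_a=1$ instead. The term $J$ disappears, and the additional interior term $\Delta M_aD_a(r_a)v_s$ is $O(|w|^2)$ for every $\Delta$.

In both cases, Grönwall's inequality bounds $\mathcal E$ and $\mathcal D_r$ up to $t_{\max}$. Thus $G\in L^{q'}$ on $(0,1)\times(0,t_{\max})$. Lemma A.2(a), applied on rectangles of duration $t_{\max}/2$, gives $w\in L^q$ there. Hence $\iint|w||G|<\infty$, and $\mathcal T$ is bounded by (21). Lemma A.5 bounds $w$, and (6) then bounds $X$. This contradicts the blow-up alternative. ∎

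### A.6 Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Take $\Delta_2\le\min\{\Delta_1,\kappa/2\}$, so that solutions are global. Put
$$\Omega=u^2+u^q,\qquad\Psi(y)=y+y^{2/q'}.$$
A *window* is a time interval $I$ of length between $1$ and $2$. For each window, let $\Lambda_I=\mathcal D(I)+\Omega$.

*Step 1: estimates on a window.* On $(0,1)\times I$, the source is bounded by the sum of a term with $L^2$ norm $O(\Lambda_I^{1/2})$ and a term with $L^{q'}$ norm $O(\Lambda_I^{1/q'})$. Lemma A.2(b), applied on two unit intervals covering $I$, gives
$$\|G\|_{q'}+\|w\|_2\lesssim\Lambda_I^{1/2}+\Lambda_I^{1/q'},\qquad\|w\|_q\lesssim\Lambda_I^{1/q}+\Lambda_I^{1/q'}.\tag{23}$$
Consequently,
$$\int_I\mathcal E\,dt+\iint_I|w||G|\le C_0\Psi(\Lambda_I),\qquad\iint_I\big(|r|^q+|G|^{q'}+|w|^{q'}\big)\le C_0(1+\Lambda_I).\tag{24}$$

*Step 2: absorption of the boundary power.* Let $t_1-t_0\ge1$, and partition $[t_0,t_1]$ into windows. The claim is that
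$$|J|\le C_0\Big(\mathcal E(t_0)+\mathcal E(t_1)+\sum_I\Lambda_I\Big).\tag{25}$$
For $m=1$, this follows from (16) and (24).

For $m>1$, call $I$ *quiet* if $\Lambda_I\le1$. By (24), each quiet window contains an interior time at which $\mathcal E\le2C_0\Lambda_I$. Cut $[t_0,t_1]$ at one such time in each quiet window. Each resulting piece meets at most two quiet windows, and each window meets at most two pieces.

On a piece meeting only quiet windows, use (16) and $\Psi(\Lambda_I)\le2\Lambda_I$. On any other piece, use (20) and (24). In that case, the number of windows met is at most three times the sum of their $\Lambda_I$, which absorbs the additive constants. Summing over the pieces proves (25).

By (23) and Young's inequality, the input terms in (15) are at most $\frac14\sum\Lambda_I+C(t_1-t_0)\Omega$. If $C_0|\Delta|$ is small enough, which fixes $\Delta_2$, it follows that
$$\mathcal E(t_1)+\mathcal D(t_0,t_1)\lesssim\mathcal E(t_0)+(t_1-t_0)\Omega,\qquad t_1-t_0\ge1.\tag{26}$$
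The smallness of $\Delta$ is not used again.

*Step 3: decay of the energy.* Let $\nu=1-q'/2$, and let $L\geq1$ be a large constant. Suppose that $\mathcal E(t_0)\le A$ and $A\ge L\Psi(\Omega)$. Put $n=\lceil L(1+A^\nu)\rceil$.

By (26), one of the $n$ unit windows following $t_0+1$ has $\Lambda_I\lesssim A/n+\Omega$. By (24), it contains a time $t_1$ with
$$\mathcal E(t_1)\le C\Psi(A/n)+C\Psi(\Omega)\le3CA/L\le A/2 .$$
Moreover, $\Omega\le\min\{A,A^{q'/2}\}$, so $n\Omega\lesssim A$. Hence (26) gives $\sum\Lambda_I\lesssim A$ for a partition of $[t_0,t_1]$ into windows. Since $\Psi$ is superadditive, the quantity (21) is $O(\Psi(A))$ on this strip.

Iterate from $t_0=0$ with $A_i=\max\{2^{-i}\mathcal E(0),L\Psi(\Omega)\}$. This gives times $t_i$ such that
$$\mathcal E(t_i)\le A_i,\qquad 1\le t_{i+1}-t_i\lesssim1+A_i^\nu .$$
A characteristic meets a bounded number of these strips, and $A_{i-1}\le2A_i$. Thus $\mathcal T(t)\lesssim\Psi(A_i)$ on $[t_i,t_{i+1}]$, and
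$$\mathcal T(t)^{1/2}+\mathcal T(t)^{m/2}\lesssim A_i^{1/2}+A_i^{K/2}.$$

If $A_i>L\Psi(\Omega)$, then $A_0=\mathcal E(0)$, so $t\lesssim(i+1)(1+\mathcal E(0)^\nu)$. Furthermore, $2\nu=1-1/m$ and $\Psi(\Omega)\lesssim u^2+u^{2m}$. In all cases, therefore,
$$A_i^{1/2}\lesssim\|Z_0\|\exp\Big(-\frac{\delta t}{1+\|Z_0\|^{1-1/m}}\Big)+u+u^m .$$

*Step 4: conclusion.* Lemma A.5 now gives (11) for $w$. By (6) and (F1), $\partial_tS\le-\delta S+C(v_s^2+u^2)$ at each $z$, which gives (11) for $X$. ∎

*Proof of Corollary 3.1.* (a) The solution is global by Theorem 3.1. Its component $w$ solves the system with zero normal load and disturbance $d_1=N_0f$, which is bounded by (7). Apply Theorem 3.2 to that system. Its friction equations do not act on $w$, so they may be taken with $g=1$ and zero initial state.

(b) Regard $d=(\ell\cdot e)f$ as a disturbance, so that $\|d(t)\|\le\eta\|Z(t)\|^2$ with $\eta=O(\|\ell\|)$. By (11), whenever the state at $t'$ and the total input are bounded by $B$,
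$$\|Z(t)\|\le C(B)\Big(e^{-\delta(B)(t-t')}\|Z(t')\|+u+\sup_{[t',t]}\|d\|\Big),\tag{27}$$
where $C(\cdot)\ge1$ is nondecreasing. Put $B=2C(R+1)R$ and $B'=\max\{B,R+1\}$. Require
$$\eta B^2\le\min\{1,R/2\},\qquad\eta B\,C(B')\le\tfrac14 .$$
These conditions hold for small $\eta$ if $R$ is given, and for small $R$ if $\eta$ is given.

By the first condition, (27) improves the bound $\|Z\|\le B$ to $\|Z\|\le3B/4$. By continuity, the solution is global and bounded by $B$. By the second, $Z^*(t)=\sup_{t'\ge t}\|Z(t')\|$ satisfies
$$Z^*(0)\le2C(B')(\|Z_0\|+u),\qquad Z^*(t+T)\le\tfrac12Z^*(t)+C(B')u,$$
for some $T$ depending only on $R$ and the system. Iteration gives (12). ∎

### A.7 Proof of Theorem 3.3

Consider first the linear system with $\ell=0$ and $g=g(z)>0$. The aim is to prove (26) for it. Bounded measurable solutions are allowed here, so that superposition can be used. The functional below contains cross multipliers of the kind employed in [12].

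*Lyapunov functional.* Let the inputs vanish. Choose primitives $y_k(\cdot,t_0)$ of $e_k(\cdot,t_0)$ satisfying (9), $y_s(0)=0$, and $y_p(1)=y_s(1)$. Continue them in time by $\partial_ty_k=v_k$. Writing $\check y(z)=y(1-z)$, define
$$\eta_p=y_p-y_s,\qquad\eta_a=y_a-\kappa y_s,\qquad\eta_b=y_b,$$
$$\xi_p=y_p,\qquad\xi_a=y_a-\gamma y_s,\qquad\xi_b=y_b-\gamma\alpha\check y_s,\qquad\xi_s=y_s .$$
The field $\xi$ is admissible in (10), whose right-hand side vanishes in both configurations.

For the friction terms, put $\zeta=f/\bar k_0+\sum_i\tau_iX_i/\bar c_i$. Equation (5) gives $\partial_t(y_s+\zeta)=-gf$. It follows that
$$S_1=\frac{(y_s+\zeta)^2}{2g}+\sum_i\frac{\tau_i^2X_i^2}{2\bar c_i}\qquad\text{satisfies}\qquad\partial_tS_1+fy_s=-2S\le0 .$$
Let $E_1$ be the energy $E_\vartheta$ with all weights equal to one. Set $V=E_1+\omega W$, where
$$W=\sum_kM_k\langle v_k,\xi_k\rangle+\frac12\sum_{k\ne s}K_k\|\eta_k\|_2^2+M_s\int_0^1N_0S_1\,dz .$$

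By construction, $V(t_0)\lesssim\mathcal E(t_0)$. For a lower bound, use
$$\omega v_k\xi_k\ge-\tfrac14v_k^2-\omega^2\xi_k^2,\qquad\sum_kM_k\|\xi_k\|_2^2\le2\sum_{k\ne s}M_k\|\eta_k\|_2^2+2\bar M\|y_s\|_2^2,$$
together with $\|y_s\|_2\le\frac2\pi\|e_s\|_2$. The third and fourth conditions in (13) then give $\mathcal E\lesssim V$.

*Dissipation.* Differentiation and (10) yield
$$\dot E_1\le-\sum_{k\ne s}K_k\|r_k\|_2^2-\Delta K_a\langle r_a,v_s\rangle-\delta\int_0^1N_0S\,dz,$$
$$\begin{aligned}\dot W\le{}&\sum_kM_k\|v_k\|_2^2-\gamma M_a\langle v_a,v_s\rangle-\gamma\alpha M_b\langle v_b,\check v_s\rangle\\&-\sum_ks_k\|e_k\|_2^2+\gamma s_a\langle e_a,e_s\rangle-\gamma\alpha s_b\langle e_b,\check e_s\rangle\\&+(\gamma-\Delta)K_a\langle r_a,y_s\rangle+\gamma\alpha K_b\langle r_b,\check y_s\rangle .\end{aligned}$$
By (3), the first line equals
$$-\Gamma_2\|v_s\|_2^2+\sum_{k\ne s}M_k\|r_k\|_2^2+2M_p\langle r_p,v_s\rangle-(\gamma-2\kappa)M_a\langle r_a,v_s\rangle-\gamma\alpha M_b\langle r_b,\check v_s\rangle .$$
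The second line is at most $-\Gamma_1\|e_s\|_2^2$. The third is at most
$$\Gamma_1\|e_s\|_2^2+\frac2{\pi^2\Gamma_1}\Big((\gamma-\Delta)^2K_a^2\|r_a\|_2^2+\gamma^2\alpha^2K_b^2\|r_b\|_2^2\Big).$$
Therefore
$$\dot V\le-\omega\Gamma_2\|v_s\|_2^2+\sum_{k\ne s}\Big(|B_k|\,\|v_s\|_2\|r_k\|_2-K_k'\|r_k\|_2^2\Big)-\delta\int_0^1N_0S\,dz .$$
The last condition in (13) makes the quadratic form negative definite. Thus, for zero inputs,
$$\mathcal E(t_1)+\mathcal D(t_0,t_1)\lesssim\mathcal E(t_0).$$

*Inputs.* Estimate (24) holds for every $\Delta$. Combined with the last inequality, it gives $t\,\mathcal E(t)\lesssim\int_0^t\mathcal E\lesssim\mathcal E(0)$ for $t\ge1$. By time invariance, $\mathcal E$ decays exponentially.

The response of the linear system from the zero state over a unit time interval is $O(u)$, by integration along characteristics. Superposition therefore gives
$$\mathcal E(t)\lesssim e^{-\delta(t-t_0)}\mathcal E(t_0)+u^2$$
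for arbitrary $U,d_1,d_2$. Since $\mathcal D\lesssim\int\mathcal E$ for $m=1$, this proves (26). Steps 3 and 4 of Appendix A.6 now give
$$\|Z(t)\|\lesssim e^{-\delta t}\|Z_0\|+u$$
for the linear system.

Part (a) follows as in Corollary 3.1(a). For part (b), take $g(z)=g(0,z)$ and regard
$$d_1=(\ell\cdot e)f,\qquad d_2=\big(g(v_s,z)-g(0,z)\big)f$$
as disturbances. Both are $O(\|Z\|^2)$ for $\|Z\|\le1$, so the proof of Corollary 3.1(b) applies with small $R$. ∎

## References

[1] Romano, L. and Aamo, O.M. (2026). The role of distributed friction dynamics on heave-induced motion of offshore drilling systems: modelling, analysis, and simulations. arXiv:2610.22189.

[2] Landet, I.S., Pavlov, A. and Aamo, O.M. (2013). Modeling and control of heave-induced pressure fluctuations in managed pressure drilling. *IEEE Transactions on Control Systems Technology*, 21(4), 1340–1351.

[3] Strecker, T., Aamo, O.M. and Manum, H. (2017). Simulation of heave-induced pressure oscillations in Herschel–Bulkley muds. *SPE Journal*, 22(5), 1635–1653.

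[4] Romano, L., Aamo, O.M., Åslund, J. and Frisk, E. (2026). Linear viscoelastic rheological FrBD models. arXiv:2601.13799.

[5] Karafyllis, I. and Krstić, M. (2018). *Input-to-State Stability for PDEs*. Springer, Cham.

[6] Bastin, G., Coron, J.-M. and Hayat, A. (2020). Input-to-state stability in sup norms for hyperbolic systems with boundary disturbances. arXiv:2004.12026.

[7] Hayat, A. (2020). Global exponential stability and input-to-state stability of semilinear hyperbolic systems for the $L^2$ norm. arXiv:2011.12682.

[8] Egger, H., Kugler, T. and Liljegren-Sailer, B. (2018). Stability preserving approximations of a semilinear hyperbolic gas transport model. arXiv:1812.03726.

[9] Chitour, Y., Mazanti, G. and Sigalotti, M. (2016). Stability of non-autonomous difference equations with applications to transport and wave propagation on networks. *Networks and Heterogeneous Media*, 11(4), 563–601.

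[10] Baratchart, L., Fueyo, S., Lebeau, G. and Pomet, J.-B. (2021). Sufficient stability conditions for time-varying networks of telegrapher's equations or difference-delay equations. *SIAM Journal on Mathematical Analysis*, 53. arXiv:1911.13003.

[11] Alabau-Boussouira, F., Wang, Z. and Yu, L. (2015). A one-step optimal energy decay formula for indirectly nonlinearly damped hyperbolic systems coupled by velocities. arXiv:1503.04126.

[12] Haraux, A. and Jendoubi, M.A. (2016). A Liapunov function approach to the stabilization of second order coupled systems. arXiv:1604.06547.

[13] Shizuta, Y. and Kawashima, S. (1985). Systems of equations of hyperbolic-parabolic type with applications to the discrete Boltzmann equation. *Hokkaido Mathematical Journal*, 14, 249–275.

[14] Amrouche, C. and Girault, V. (1994). Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension. *Czechoslovak Mathematical Journal*, 44(1), 109–140.

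[15] Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Communications on Pure and Applied Mathematics*, 41, 909–996.

[16] Jessen, B., Marcinkiewicz, J. and Zygmund, A. (1935). Note on the differentiability of multiple integrals. *Fundamenta Mathematicae*, 25, 217–234.

[17] Haraux, A. (2009). $L^p$ estimates of solutions to some non-linear wave equations in one space dimension. *International Journal of Mathematical Modelling and Numerical Optimisation*, 1, 146–152.
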